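# The Price of Irreducibility for Lossless Finite-State Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav's uniform bound on Kraft sums applies to irreducible finite-state encoders. The restriction is supported by the assertion that reducible encoders have no asymptotic advantage on individual sequences. We show that this assertion is false, and we determine how many states are needed to repair it. The source is binary, and an encoder may be tailored to the infinite sequence but is then kept fixed. For every $0<\eta\le1$ and all large $s$, there is a sequence on which an $s$-state encoder beats every irreducible encoder with at most $s^{2-\eta}$ states by $\eta/500$ bits per symbol. The exponent 2 is exact: with $s^2$ states, the loss is at most $1/s$ on every sequence. If a single irreducible encoder with $t$ states must replace a given $s$-state encoder on all sequences, the worst-case loss is of exact order $\log s/\log t$, for large $s$ and $s\le t\le 2^{s^{1/4}}$.

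## 1. Introduction

Information lossless (IL) finite-state (FS) encoders are the reference class in Ziv and Lempel's theory of compression for individual sequences [1]. Converse bounds for this class rest on generalized Kraft inequalities (GKIs). Merhav [2] recently gave a single-letter GKI, which bounds the spectral radius of the encoder's *Kraft matrix* by one. A related spectral condition for constrained sources is due to Dalai and Leonardi [3].

The strongest results of [2] concern *irreducible* encoders, whose states are all mutually reachable. Their Kraft sums are bounded uniformly in the block length, and this leads to improved converse bounds. Section 4 of [2] argues that nothing is lost by the restriction. Along any sequence, the states visited infinitely often are said to form an irreducible encoder, with fewer states and the same asymptotic performance.

Two known results point in that direction. Block codes are irreducible, so by [1] the restriction is harmless in the limit of infinitely many states. Bienvenu, Gimbert and Pulari [4, Lemma 1] give a similar statement for finite-state dimension, under a relaxed notion of irreducibility that allows transient states. Neither result preserves the number of states. We know of no earlier lower bound on the cost of irreducibility.

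In this paper, we compare arbitrary IL encoders having $s$ states with irreducible ones having $t$ states, for binary sources. An encoder is judged by the limit superior of its compression ratio. The results are as follows.

1. A three-state encoder can be strictly better than every irreducible encoder, of any size (Example 1).
2. For fixed $0<\eta\le1$, large $s$ and $t\le s^{2-\eta}$, the loss can be at least $\eta/500$ bits per symbol, even though the irreducible encoder is chosen with full knowledge of the sequence (Theorem 1).
3. For $t\ge s^2$, this loss is at most $1/\lfloor t/s\rfloor$ (Theorem 2).
4. If the irreducible encoder is chosen before the sequence, then $s^{\Theta(1/\epsilon)}$ states are necessary in the worst case, and sufficient, for a small fixed loss $\epsilon$ and large $s$ (Theorem 3).

The GKIs of [2] are unaffected. What fails is the reduction to the irreducible case, and items 2 and 3 show that the correct reduction squares the number of states.

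The lower bounds use a family of small encoders with which no irreducible encoder of limited memory can compete simultaneously. This is related to the memory bounds of Woodruff, Zhang and Zhou [5] for deterministic prediction with expert advice. There the advice is arbitrary, whereas here it must be computed from a binary source with few states. The exponent 2 comes from Černý's slowly synchronizing automaton [6].

The article is organized as follows. Section 2 contains the definitions, the background and the three-state example. Section 3 presents the basic construction. Sections 4 and 5 establish the two sides of the quadratic threshold. Section 6 treats a single replacement for all sequences. No attempt is made to optimize the constants.

## 2. Notation, Setting and Background

Logarithms are to the base 2. An infinite binary sequence is denoted by $\boldsymbol{x}$, its first $n$ symbols by $x^n$, and the length of a string $y$ by $L(y)$.

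An FS encoder $E$ has a finite state set $\mathcal Z$, an initial state $z_1$, an output function $f:\mathcal Z\times\{0,1\}\to\{0,1\}^*$ and a next-state function $g:\mathcal Z\times\{0,1\}\to\mathcal Z$. For an input string $w$, we write $f(z,w)$ and $g(z,w)$ for the concatenated output and the final state when $w$ is read from $z$. The encoder is IL if the triplet $(z,f(z,w),g(z,w))$ always determines $w$, including its length.

A *component* is a maximal set of mutually reachable states. It is *closed* if no transition leaves it. The encoder is irreducible if it has only one component. For a given $\boldsymbol{x}$, the set of states visited infinitely often is denoted by $\mathcal Z_\infty$.

The compression ratio of $E$ is
$$R_E(\boldsymbol{x})=\limsup_{n\to\infty}\frac{L[f(z_1,x^n)]}{n}.$$
Let $R_s(\boldsymbol{x})$ be its infimum over IL encoders with at most $s$ states. Let $R^{\rm irr}_t(\boldsymbol{x})$ be its infimum over irreducible IL encoders with at most $t$ states. The initial state is free in both cases, and no bound is imposed on the output lengths. We study
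$$\Delta(s,t)=\sup_{\boldsymbol{x}}\big[R^{\rm irr}_t(\boldsymbol{x})-R_s(\boldsymbol{x})\big].$$

The Kraft matrix of $E$ has entries
$$K_{zz'}=\sum_{\{x:\ g(z,x)=z'\}}2^{-L[f(z,x)]}.$$
The only result needed from [2] is its Theorem 1: *if $E$ is IL, then the spectral radius satisfies $\rho(K)\le1$.*

We use it through the standard Perron–Frobenius normalization. The submatrix $K_{\mathcal D}$ of each component $\mathcal D$ has spectral radius at most one. Hence there are positive numbers $v_z$, $z\in\mathcal D$, with $K_{\mathcal D}v\le v$. Define
$$Q(w|z)=2^{-L[f(z,w)]}\,\frac{v_{g(z,w)}}{v_z}$$
if $g(z,w)$ lies in the component of $z$, and $Q(w|z)=0$ otherwise. Then, for every $\ell$,
$$\sum_{w\in\{0,1\}^\ell}Q(w|z)\le1,\qquad Q(ww'|z)=Q(w|z)\,Q(w'|g(z,w)).\tag{1}$$
There is also a constant $\gamma_E$ such that
$$\big|L[f(z,w)]+\log Q(w|z)\big|\le\gamma_E\quad\text{whenever }Q(w|z)>0.\tag{2}$$
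The left-hand side of (2) vanishes when $g(z,w)=z$. For an irreducible encoder, $Q$ is positive everywhere.

The argument in [2] assumes that $\mathcal Z_\infty$ is closed. The following example shows that it need not be, and that the conclusion fails as well.

**Example 1.** Consider an encoder with states P, D and X, starting at P.

- At P, input 0 produces no output and leads to D. Input 1 produces the output 1 and leads to X.
- At D, input $x$ produces $x$ and leads to P.
- At X, input $x$ produces $x0$ and leads to X.

A path within $\{\mathrm P,\mathrm D\}$ is determined by its endpoints and its output, and so is a path within $\{\mathrm X\}$. For a path that enters X, strip pairs ending in 0 from the right of the output until the last bit is 1. That bit marks the entry into X. Thus the encoder is IL. Its compression ratio is $1/2$ on every concatenation of the blocks 00 and 01.

Now take an irreducible IL encoder with at most $t$ states. Since $Q(10|z)>0$, at every state $z$ one of the blocks 00 and 01 has $Q<1/2$. Feeding such blocks, from any state, leads to a cycle of $p\le t$ blocks. The output length of the cycle is an integer exceeding $p$, so its compression ratio is at least $(p+1)/(2p)$.

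List all irreducible IL encoders so that each appears infinitely often. For each in turn, append such blocks until they dominate the length of the sequence built so far. The resulting sequence satisfies
$$R_3(\boldsymbol{x})\le\frac12,\qquad R^{\rm irr}_t(\boldsymbol{x})\ge\frac12+\frac1{2t}\quad\text{for every }t.\tag{3}$$

Our definitions keep the encoder fixed as $n\to\infty$, as does the assertion in [2]. Ziv and Lempel [1] instead minimize over encoders separately for each $n$. The theorems below are not claimed for that order of operations, but the strict advantage in Example 1 survives it.

To see this, draw the blocks 00 and 01 independently and uniformly. At every state of an irreducible encoder, the mean of $-\log Q$ over the next block exceeds one. By the strong law for bounded martingale differences, the lower limit of the encoder's compression ratio almost surely exceeds $1/2$. For given $t$, only finitely many encoders need be considered, since a set of vectors of nonnegative integer lengths has finitely many minimal members (Dickson's lemma).

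## 3. The Basic Construction

Throughout this section and the next, $t$ and $b$ are integers with $32\le b\le\log t$, and
$$r=\left\lceil\frac{4\log(4t)}{b}\right\rceil,\qquad m=4rb+3.$$
These choices give
$$m\le20\log t+35\le22\log t,\qquad 5\le r\le m/128.\tag{4}$$

Identify $\{0,1\}^b$ linearly with the field $\mathbb F$ of $2^b$ elements. A *line* $\lambda=(a,a')\in\mathbb F^2$ and a *point* $\pi=(p,p')\in\mathbb F^2$ are *incident* if $p'=ap+a'$. The input is divided into *frames* of $m$ bits,
$$(c_1,c_2,c_3,\ \lambda_1,\dots,\lambda_r,\ \pi_1,\dots,\pi_r),$$
each consisting of three control bits, $r$ lines and $r$ points. A frame is *quiet* if its control bits are 000.

A *mode encoder* is specified by a finite set of modes, an initial mode, a color in $\{1,\dots,r\}$ for each mode, and three maps $\sigma_1,\sigma_2,\sigma_3$ on the modes. When the encoder reads $c_k=1$, it applies $\sigma_k$ to its mode.

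Let $j$ be the color of the mode after the control bits, and write $\lambda_j=(a,a')$ and $\pi_j=(p,p')$. The encoder copies every bit of the frame to the output, except for the $b$ bits of $p'$. On the last of these bits, it emits 0 if $e=p'+ap+a'$ is zero, and 1 followed by $e$ otherwise. A frame therefore costs
$$m+1-b\ \text{ bits if $\lambda_j$ and $\pi_j$ are incident},\qquad m+1\ \text{ bits otherwise}.\tag{5}$$

The state consists of the mode, the position in the frame, and two $b$-bit registers. The registers are overwritten by $a$ and $a'$. Each bit of $p$ and $p'$ then adds its contribution to the second register, which finally holds $e$. Thus there are $m4^b$ states per mode.

A mode encoder is IL. Starting from the known state, the decoder follows the encoder through the copied bits. It recovers the bits of $p'$ from the change in the second register, whose new value is given by the prefix codeword. Once the output is exhausted, the only possible further input is an unfinished part of one $p'$. Its length and contents are determined by the final state.

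We next show that an irreducible encoder with $t$ states cannot compete with all $r$ colors. Let $\mu$ denote the density of a set within the relevant power of $\mathbb F^2$. The following lemma uses a coordinate-wise density increment, in the manner of Frankl and Rödl [7] and Raz and McKenzie [8].

**Lemma 1.** *For nonempty $A,B\subseteq(\mathbb F^2)^r$, there are $(\lambda_1,\dots,\lambda_r)\in A$ and $(\pi_1,\dots,\pi_r)\in B$ such that the number $F$ of non-incident pairs $(\lambda_j,\pi_j)$ satisfies*
$$bF\le2r-\log[\mu(A)\mu(B)].$$

*Proof.* We begin with a standard second-moment bound. Let $T$ be a set of lines and $T'$ a nonempty set of points, with no incidence between them. A uniformly random line passes through a given point with probability $2^{-b}$, and through two distinct points with probability at most $4^{-b}$. The number of points of $T'$ on it therefore has mean $2^b\mu(T')$ and variance at most this mean. By Chebyshev's inequality,
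$$\mu(T)\mu(T')\le2^{-b}.\tag{6}$$

Let $A_\lambda,B_\pi\subseteq(\mathbb F^2)^{r-1}$ be the sections obtained by fixing the first coordinate, and put
$$T=\{\lambda:\mu(A_\lambda)\ge\mu(A)/2\},\qquad T'=\{\pi:\mu(B_\pi)\ge\mu(B)/2\}.$$
Both sets are nonempty. If $T\times T'$ contains an incident pair, choose it. Passing to its sections multiplies the product of the densities by at least $1/4$.

Otherwise, choose the densest sections. Since
$$\mu(A)\le\mu(A)/2+\mu(T)\max_\lambda\mu(A_\lambda),$$
and likewise for $B$, the product is multiplied by at least $1/[4\mu(T)\mu(T')]$. By (6), this is at least $2^b/4$.

Repeat the step for all $r$ coordinates. The second case occurs at least $F$ times, and densities never exceed one. Hence $\mu(A)\mu(B)4^{-r}2^{bF}\le1$. ∎

**Proposition 1.** *Let $E'$ be an irreducible IL encoder with at most $t$ states, and let $z^*$ be one of its states. There are a color $j$ and an infinite sequence of quiet frames such that, for every $N$, on the first $N$ frames:*

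*(i) $E'$, started at $z^*$, emits at least $N(m-5)-\gamma_{E'}$ bits;*

*(ii) a mode encoder, started at a frame boundary in a mode of color $j$, emits at most $N(m-5-b/2)+tb$ bits.*

*Proof.* We assign a quiet frame to each state $z$ of $E'$. Let $z'=g(z,000)$. By (1), at least half of the strings $w$ of length $2rb$ satisfy $Q(w|z')\le2^{1-2rb}$. Some subset $A$ of them, with $\mu(A)\ge1/(2t)$, leads from $z'$ to a single state $z''$. Let $B$ consist of the strings of length $2rb$ with $Q(w|z'')\le2^{1-2rb}$, so that $\mu(B)\ge1/2$.

Choose the lines from $A$ and the points from $B$ according to Lemma 1. The resulting frame satisfies
$$Q(\text{frame}\,|z)\le2^{2-4rb}=2^{-(m-5)},\qquad \frac{bF}{r}\le2+\frac{\log(4t)}{r}\le2+\frac b4.$$
By (5) and $b\ge32$, its cost for a mode encoder, averaged over the colors, is
$$m+1-b+\frac{bF}{r}\le m+3-\frac{3b}{4}\le m-5-\frac b2.\tag{7}$$

Starting from $z^*$, always feed $E'$ the frame assigned to its current state. Part (i) follows from (1) and (2).

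This sequence of frames is eventually periodic, and its preperiod and period together contain at most $t$ frames. By (7), some color $j$ costs at most $m-5-b/2$ bits per frame on average over a period. Among the first $N$ frames, at most $t$ lie outside complete periods, and each exceeds this cost by at most $6+b/2\le b$ bits. This proves (ii). ∎

## 4. A Converse Bound for Individual Sequences

Our main result is the following.

**Theorem 1.** *Let $b$, $s$ and $t$ be integers with $32\le b\le\log t$ and $s\ge12\cdot4^b\sqrt t\,\log^2t$. Then*
$$\Delta(s,t)\ge\frac{b}{44\log t}.\tag{8}$$
*Consequently, for every $0<\eta\le1$, all sufficiently large $s$ and all $t\le s^{2-\eta}$,*
$$\Delta(s,t)\ge\frac{\eta}{500}.\tag{9}$$

Taking $b=32$ also gives $\Delta(s,t)\ge1/(3\log s)$ for large $s$ and $t\le cs^2/\log^4s$, where $c>0$ is an absolute constant.

The mechanism differs from that of Example 1. Here, the transient states let the encoder ignore a prefix of the input. An encoder confined to the remaining states must read that prefix, which forces it into the wrong mode from every initial state. An irreducible encoder might keep the transient states and add a path back to them. With substantially fewer than $s^2$ states, however, that path is short, and the sequence can take it without merging the right mode with the wrong one.

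Let $M=2r\lceil\sqrt t\rceil$. We use the mode encoder $E$ with modes $\mathbb Z_M\cup\{*\}$, initial mode $*$, and the following maps:

- $\sigma_1$ sends $i\in\mathbb Z_M$ to $i+1$ and fixes $*$;
- $\sigma_2$ sends 0 to 1 and fixes all other modes;
- $\sigma_3$ sends $*$ to 0 and fixes all other modes.

On $\mathbb Z_M$, the first two maps form Černý's automaton [6]. Divide $\mathbb Z_M$ into $r$ consecutive arcs of length $M/r\ge r+1$, and give color $j$ to the $j$-th arc. The mode $*$ has color 1. By (4), the number of states is
$$(M+1)m4^b\le3rm4^b\sqrt t\le12\cdot4^b\sqrt t\,\log^2t.$$

For a string of frames $w$, let $i\cdot w$ be the mode reached from mode $i$. We need three elementary properties of Černý's automaton.

**Lemma 2.**

*(a) Given two lists of $k<M$ distinct elements of $\mathbb Z_M$ in the same cyclic order, some string of frames maps the first list to the second, term by term.*

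*(b) Some string of frames, all with $c_3=0$, maps every element of $\mathbb Z_M$ to 1.*

*(c) If $w$ has at most $t$ frames, then $0\cdot w\ne(M/2)\cdot w$.*

*Proof.* Rotate until site $i$ reaches 0, apply $\sigma_2$, and complete the full rotation. This *push at $i$* sends $i$ to $i+1$ and fixes every other site. Pushing at $2,3,\dots,M-1,0$, in this order, proves (b).

For (a), place tokens at the sites of the first list. Represent their positions and targets by integers
$$i_1<\dots<i_k<i_1+M,\qquad i'_1<\dots<i'_k<i'_1+M.$$
By adding a multiple of $M$ to the targets, we may assume that $i'_h\ge i_h$ for all $h$. If a token is short of its target and the next site is occupied, the occupying token is also short of its target. Since $k<M$, some token that is short of its target can be pushed to a vacant site. Repeating this brings all tokens to their targets.

For (c), the difference between two tokens changes only when $\sigma_2$ moves one of them, and then it changes by one. For the tokens to meet, one of them must be moved in this way at least $M/2$ times. Successive moves of the same token are separated by at least $M-1$ rotations. This takes at least $(M/2-1)(M-1)>t$ frames. ∎

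*Proof of Theorem 1.* Let $w_0$ be the string of Lemma 2(b), followed by one frame with control bits 001. For every string of frames $w$,
$$*\cdot w_0w=0\cdot w,\qquad i\cdot w_0w=1\cdot w\quad\text{for all }i\in\mathbb Z_M.\tag{10}$$
We call $0\cdot w$ the *true mode* and $1\cdot w$ the *shadow mode*.

A *machine* is an irreducible next-state function on $\{1,\dots,t'\}$, for some $t'\le t$, together with an initial state. There are finitely many machines. The *configuration* of $w$ consists of the true mode, the shadow mode, and the states of all machines after reading $w_0w$. Appending a frame acts deterministically on the finite set of configurations.

Call a configuration *split* if its two modes differ. The configuration of the empty string is split, and modes that have merged never separate. In the directed graph of split configurations, choose a strongly connected component $\mathcal C$ with no edge to any other component. It has the following property:

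> **(P)** If a string of frames is applied to a member of $\mathcal C$ and does not merge its two modes, the result belongs to $\mathcal C$.

Fix a machine, with next-state function $g$ and initial state $z_1$. For each of its states $z$, let $S(z)$ be the set of true modes of those members of $\mathcal C$ in which this machine is at $z$. The first three steps show that some $S(z)$ contains all colors.

*Step 1: some $S(z)$ has at least two elements.* Let $\mathcal Z_0$ be the set of states reachable from $z_1$ by strings of frames. Suppose that the string of frames $w$ leads to $z$. By irreducibility, some bit string $y$ leads from $z$ back to $z_1$. So does $y(wy)^{m-1}$, whose length is divisible by $m$. Hence any state of $\mathcal Z_0$ can be reached from any other by a string of frames, and a shortest such string has at most $t-1$ frames.

By Lemma 2(a) and (P), some member of $\mathcal C$ has modes 0 and $M/2$. By Lemma 2(c), every string of at most $t$ frames keeps this member within $\mathcal C$. Thus, for every $z\in\mathcal Z_0$ and every single frame $u$, some member of $\mathcal C$ has state $z$ and remains in $\mathcal C$ after $u$.

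Suppose that $|S(z)|\le1$ for all $z$. Then $S(z)=\{\phi(z)\}$ for a map $\phi:\mathcal Z_0\to\mathbb Z_M$, and
$$\phi(g(z,u))=\phi(z)\cdot u$$
for every $z\in\mathcal Z_0$ and every frame $u$. We may iterate this identity from $z_1$, including along the prefix $w_0$. If the configuration of $w$ lies in $\mathcal C$, then (10) gives
$$0\cdot w=\phi(g(z_1,w_0w))=\phi(z_1)\cdot w_0w=1\cdot w.$$
This is impossible, because the configuration is split.

*Step 2: some $S(z)$ has at least $r$ elements.* Take two members of $\mathcal C$ with the same state of our machine and different true modes $i,i'$. Their true and shadow modes occupy at most four sites. Let $k,k'\in\mathbb Z_M$ satisfy $k'-k\notin\{0,\pm1,\pm2\}$, so that both open arcs between them contain at least two sites. By Lemma 2(a), some string of frames sends $(i,i')$ to $(k,k')$ and keeps the occupied sites distinct.

By (P), both members remain in $\mathcal C$, and they still share a state of our machine. Therefore $k$ and $k'$ lie in a common set $S(z)$. Counting the ordered pairs $(k,k')$ gives
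$$\sum_z|S(z)|^2\ge M(M-5)\ge r^2t.$$
The sum has at most $t$ terms, so some $|S(z)|$ is at least $r$.

*Step 3: some $S(z^*)$ contains all colors.* Take $r$ members of $\mathcal C$ with a common state of our machine and distinct true modes, numbered in cyclic order. Using Lemma 2(a), send the $j$-th true mode to the first site of the $j$-th arc. Send the shadow modes lying strictly between it and the next true mode, of which there are at most $r$, to the following sites of that arc. By (P), all $r$ members remain in $\mathcal C$. Their new common state is the required $z^*$.

*Step 4: construction of the sequence.* Up to renaming states, there are countably many irreducible IL encoders with at most $t$ states. List them as $E'_1,E'_2,\dots$, with each appearing infinitely often. Begin $\boldsymbol{x}$ with a string $w_0w$ such that the configuration of $w$ lies in $\mathcal C$, and continue in stages.

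At stage $h$, let $z^*$ be the state given by Step 3 for the machine of $E'_h$. Proposition 1 supplies a color $j$ and a sequence of quiet frames. Append fewer than $|\mathcal C|$ frames to reach a member of $\mathcal C$ in which this machine is at $z^*$ and the true mode has color $j$. Let $T_h$ be the total number of frames so far, and append the first $hT_h$ frames of the quiet sequence. Quiet frames change neither mode, so the stage ends within $\mathcal C$.

Only $O(\log N)$ stages begin during the first $N$ frames. By Proposition 1(ii), $E$ emits at most $N(m-5-b/2)+O(\log N)$ bits on these frames. Thus
$$R_s(\boldsymbol{x})\le\frac{m-5-b/2}{m}.$$
By Proposition 1(i), $E'_h$ emits at least $hT_h(m-5)-\gamma_{E'_h}$ bits on the first $(h+1)T_h$ frames. Every encoder in the list occurs for arbitrarily large $h$, so
$$R^{\rm irr}_t(\boldsymbol{x})\ge\frac{m-5}{m}.$$
The difference is at least $b/(2m)$, and (8) follows from (4).

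Since $\Delta(s,t)$ is nonincreasing in $t$, it suffices to prove (9) for $t=\lfloor s^{2-\eta}\rfloor$. Take $b=\lfloor(\eta/5)\log s\rfloor$. For large $s$, we have $32\le b\le\log t$ and
$$12\cdot4^b\sqrt t\,\log^2t\le48\,s^{1-\eta/10}\log^2s\le s.$$
The bound (8) is at least $b/(88\log s)$, which tends to $\eta/440$. ∎

## 5. Achievability with $s^2$ States

The exponent in Theorem 1 cannot be increased.

**Theorem 2.** *For all positive integers $s$ and $t\ge s^2$, and every binary sequence $\boldsymbol{x}$,*
$$R^{\rm irr}_t(\boldsymbol{x})\le\left(1+\frac1{\lfloor t/s\rfloor}\right)R_s(\boldsymbol{x}).$$

Copying the input shows that $R_s(\boldsymbol{x})\le1$, so $\Delta(s,t)\le1/\lfloor t/s\rfloor$ in this range. Together with Theorem 1, this gives, for every $\beta>0$,
$$\lim_{s\to\infty}\Delta(s,\lfloor s^\beta\rfloor)=0\quad\text{if and only if}\quad\beta\ge2.$$
Together with (3), it also shows that $\Delta(s,t)=\Theta(1/t)$ as $t\to\infty$, for each fixed $s\ge3$.

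The proof borrows two classical devices from the theory of codes [9]: a marker that cannot overlap itself, and Schützenberger's counting argument for the existence of a missing substring. Given an encoder and a sequence, call a transition *used* if it is taken at least once, and *recurrent* if it is taken infinitely often. A *recurrent path* is a finite path made of recurrent transitions.

**Lemma 3.** *Let $E$ be an IL encoder and $\boldsymbol{x}$ a sequence. Suppose that*

*(i) an unused transition can be reached from $\mathcal Z_\infty$;*

*(ii) some nonempty string $y$ is not a substring of the output of any recurrent path.*

*Then some irreducible IL encoder $E'$, with no more states than $E$, satisfies $R_{E'}(\boldsymbol{x})=R_E(\boldsymbol{x})$.*

*Proof.* Keep only the visited states, and redirect all their unused transitions to $z_1$. The state sequence on $\boldsymbol{x}$ is unchanged. Every retained state is reachable from $z_1$ and can reach every state of $\mathcal Z_\infty$. The path in (i), followed through its first unused transition, now ends at $z_1$. The new encoder is therefore irreducible.

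Define the marker $\nu=0^{L(y)+1}1y1$. Two occurrences of $\nu$ cannot overlap, because $\nu$ ends in 1 and contains $0^{L(y)+1}$ only at its beginning. Keep the outputs of the recurrent transitions. Let every other transition emit $\nu$, followed by a fixed-length name of that transition. Only finitely many outputs along $\boldsymbol{x}$ change, so the compression ratio is preserved.

It remains to decode. The output of a recurrent path does not contain $\nu$, and no occurrence of $\nu$ can overlap an emitted marker. Hence the first occurrence of $\nu$ in an output locates the first nonrecurrent transition, and the following name identifies it. The preceding recurrent path has known endpoints and known output, so the IL property of $E$ determines it. Continue in the same way after the name. The last recurrent path is recovered using the final state. ∎

*Proof of Theorem 2.* Let $E$ be IL with at most $s$ states, let $\mathcal D$ be the component containing $\mathcal Z_\infty$, and put $k=\lfloor t/s\rfloor$. It suffices to find an irreducible IL encoder with at most $t$ states and compression ratio at most $(1+1/k)R_E(\boldsymbol{x})$.

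*Case 1: $\mathcal D$ is not closed.* A transition leaving $\mathcal D$ is unused, since the encoder could not return after taking it. Add to the state a counter of output bits modulo $k$, and insert a 0 after every $k$-th output bit. The new encoder has at most $sk\le t$ states, and its compression ratio is $(1+1/k)R_E(\boldsymbol{x})$. It is IL, because the initial counter locates the inserted bits. A transition leaving $\mathcal D$ is still reachable and unused, and $1^{k+1}$ never appears in the output. Lemma 3 applies.

*Case 2: $\mathcal D$ is closed.* Choose a string $w$ that minimizes the size of
$$g(\mathcal D,w)=\{g(z,w):z\in\mathcal D\}.$$
For every $n$, we have $g(\mathcal D,x^nw)\subseteq g(\mathcal D,w)$, and minimality forces equality. For large $n$, the state $g(z_1,x^n)$ lies in $\mathcal D$, so $g(z_1,x^nw)$ lies in this common set. Hence there is a state $d\in\mathcal D$ such that
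$$g(d,x^nw)=g(z_1,x^nw)\quad\text{for infinitely many }n.\tag{11}$$

If $g(d,x^n)=g(z_1,x^n)$ for some $n$, restrict $E$ to $\mathcal D$ and start it at $d$. This encoder is irreducible and IL, and it has the same compression ratio.

Otherwise, run two copies of $E$, from $z_1$ and from $d$, and emit the output of the first. This is an IL encoder with state set $\mathcal Z\times\mathcal D$, of size at most $s^2$, and with the same compression ratio. We verify the assumptions of Lemma 3 for it.

Along $\boldsymbol{x}$, the two coordinates never agree. By (11), the string $w$ leads from some infinitely visited pair to a pair of equal states. This path must contain an unused transition, which gives (i). It also shows that some infinitely visited pair has a nonrecurrent outgoing transition.

Let $\tilde K$ be the Kraft matrix formed from the recurrent transitions alone, indexed by the infinitely visited pairs. It is irreducible. The positive vector $\tilde v_{(z,z')}=v_z$ satisfies $\tilde K\tilde v\le\tilde v$, with strict inequality at the pair just mentioned. Multiplying by the positive left Perron vector of $\tilde K$ gives $\rho(\tilde K)<1$. Consequently, the sum of $2^{-(\text{output length})}$ over all recurrent paths is finite.

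Suppose that (ii) fails, and let $L_{\max}$ be the largest output length of a transition. By trimming paths, every string of length $l\ge1$ occurs in the output of a recurrent path whose output length lies in $[l,l+2L_{\max}]$. Each such output has at most $2L_{\max}+1$ substrings of length $l$. These paths therefore contribute at least
$$\frac{2^l}{2L_{\max}+1}\cdot2^{-l-2L_{\max}}=\frac{4^{-L_{\max}}}{2L_{\max}+1}$$
to the sum, for every $l$. This contradicts its finiteness. Thus (ii) holds, and Lemma 3 completes the proof. ∎

## 6. One Irreducible Encoder for All Sequences

The encoder of Theorem 2 depends on the sequence. If it must be chosen from $E$ alone, the relevant quantity is
$$\bar\Delta(s,t)=\sup_E\ \inf_{E'}\ \sup_{\boldsymbol{x}}\big[R_{E'}(\boldsymbol{x})-R_E(\boldsymbol{x})\big].$$
Here $E$ ranges over IL encoders with at most $s$ states, and $E'$ over irreducible IL encoders with at most $t$ states.

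**Theorem 3.** *For $s\ge2^{160}$ and $s\le t\le2^{s^{1/4}}$,*
$$\frac{\log s}{230\log t}\le\bar\Delta(s,t)\le\frac{\log s+1}{\lfloor\log t\rfloor}.$$
*The upper bound holds for all $s\ge1$ and $t\ge2$.*

In this setting, no polynomial number of states makes the loss vanish. For fixed $0<\epsilon<1/230$ and large $s$, the smallest $t$ with $\bar\Delta(s,t)\le\epsilon$ is $s^{\Theta(1/\epsilon)}$. The upper bound is the usual block-coding argument, applied to (1). The lower bound shows that, in the worst case, no irreducible design improves on its loss by more than a constant factor.

*Proof.* For the lower bound, take $b=\lfloor(\log s)/5\rfloor$, so that $32\le b\le\log t$, and define $r$ and $m$ as in Section 3. Let $E$ be the mode encoder with one *open* and one *locked* mode of each color, starting in an open mode. The map $\sigma_1$ permutes the open modes cyclically, $\sigma_2$ is the identity, and $\sigma_3$ sends each open mode to the locked mode of its color. All three maps fix the locked modes. By (4), the number of states is
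$$2rm4^b\le8\,s^{2/5}\log^2t\le8\,s^{9/10}\le s.$$

Given $E'$, apply Proposition 1 at its initial state, obtaining a color $j$ and a sequence of quiet frames. Let $w$ be a bit string that first locks $E$ in color $j$ and then returns $E'$ to its initial state. Such a string exists because $E'$ is irreducible. After $m$ repetitions of $w$, the encoder $E$ is at a frame boundary with color $j$, and $E'$ is at its initial state. Append the quiet sequence. By Proposition 1, the resulting $\boldsymbol{x}$ satisfies
$$R_{E'}(\boldsymbol{x})-R_E(\boldsymbol{x})\ge\frac{b}{2m}\ge\frac{b}{44\log t}\ge\frac{\log s}{230\log t},$$
where the last step uses $b\ge\frac{32}{33}\cdot\frac{\log s}{5}$.

For the upper bound, let $E$ be given, put $\ell=\lfloor\log t\rfloor$, and define
$$\bar Q(w)=\frac1s\sum_{z\in\mathcal Z}Q(w|z),\qquad w\in\{0,1\}^\ell.$$
Assign the length $\lfloor-\log\bar Q(w)\rfloor+1$ to each block with $\bar Q(w)>0$. By (1), the Kraft sum of these lengths is strictly below one. They can therefore be extended to the lengths of a prefix code for all $\ell$-blocks. The corresponding block encoder $E'$ stores the unfinished block as its state. It is irreducible and IL, and it has $2^\ell-1\le t$ states.

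On any sequence, $E$ eventually stays in one component. From then on, a block $w$ that $E$ reads from state $z$ costs $E'$ at most $-\log Q(w|z)+\log s+1$ bits. Summing over the blocks and using (1) and (2), we obtain
$$R_{E'}(\boldsymbol{x})\le R_E(\boldsymbol{x})+\frac{\log s+1}{\ell}.\qquad∎$$
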